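# Causal Effect Identification in a Sub-Population without the Causal Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The s-ID problem asks for a causal effect in a sub-population, given observational data from that sub-population and a causal graph that includes the selection mechanism. We remove the graph from the input. For continuous variables and generic nonparametric mechanisms, we give an algorithm that reads causal effects off the sub-population distribution alone. Its answers are correct whatever the graph, the latent variables and the selection mechanism may be. It finds effects that are not s-ID even when the graph is known, and that no method based on conditional independence can identify. In the absence of latent variables, we give a necessary and sufficient condition for identification without the graph, and a matching algorithm, for every DAG with one selection variable.

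## 1 Introduction

Registries, biobanks and hospital records describe only the individuals who were admitted to them. An analyst with such data wants to know what an intervention would do. Usually the analyst knows neither the causal graph nor the rule of admission.

**Causal Effect Identification.** Let $V$ be the observed variables, and let $S=1$ denote membership in the sub-population. The s-ID problem is to compute $P_X(Y\mid S=1)$ from $P(V\mid S=1)$ and a causal graph over $V$ and $S$. Abouei, Mokhtarian and Kiyavash [AMK24] solved it for DAGs. Abouei, Mokhtarian, Kiyavash and Grossglauser [AMKG24] gave a sound algorithm for graphs with latent variables.

The graph is a demanding input, because it describes a population that the analyst never sees. Conditional independences in the data leave the edges among the ancestors of $S$ unoriented. We therefore ask which effects are determined by $P(V\mid S=1)$ alone. We call this the *graph-free identification* problem, or f-ID.

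**Table 1.** Problems with input $P(V\mid S=1)$ and target $P_X(Y\mid S=1)$.

| Problem | Further input | Latent variables | Algorithm |
|---|---|---|---|
| s-ID [AMK24] | DAG | no | sound and complete |
| s-ID [AMKG24] | mixed graph | yes | sound |
| PAG identification [CM26] | partial ancestral graph (PAG) | yes | sound and complete given the PAG |
| f-ID, Section 5 | none | yes | generically sound |
| f-ID, Section 6 | none | no | generically sound and complete |

**Related Work.** Identification from a PAG was settled in [JZB19], and under selection bias by Chen and Mooij [CM26]. A PAG records only conditional independences.

The closest earlier work is that of Evans and Didelez [ED15]. They showed that a *known* independence in a discrete population can generically undo selection. Armen and Evans [AE18] studied the resulting constraints and proposed using them for structure learning. Known instruments combined with completeness conditions play a similar role in econometrics [DH10].

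Independence after reweighting also underlies nested Markov models [RERS23] and tests of the front-door model [BN22]. There the weights are computed from a graph, whereas ours are unknowns to be solved for. Other approaches to structure under selection use parametric restrictions [ZZH+16, DQN+25] or interventions [CAWE25].

**f-ID Is Not Causal Discovery Followed by s-ID.** Both stages of that approach can fail on an effect that the data determine.

**Example 1.** A drug dose $x$ affects an outcome $y$. The dose depends on a severity score $z_1$ and a price $z_2$. Severity and outcome have a latent common cause. Entry into a registry depends on dose and outcome:
$$z_1\to x\leftarrow z_2,\qquad x\to y,\qquad z_1\leftrightarrow y,\qquad x\to s\leftarrow y .$$
The effect of $x$ on $y$ is not s-ID, by [AMKG24, Theorem 5.1]. The only conditional independence in the registry is $z_2\perp y\mid x,z_1$. This is also the only independence of a DAG in which $y$ causes $x$.

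Now reweight the doses, with weights that do not depend on $z_2$, until $z_1$ and $z_2$ are independent given $y$. Generically there is exactly one way to do so, up to normalization. We prove that these weights give the causal effect in *every* generic model that could have produced the data.

Our contributions are the following.

- We characterize when such a reweighting exists, in any graph with latent variables and selection. When the reweighted set is minimal, the weights are unique and they implement an intervention on that set (Theorem 5.1).
- We derive a sound algorithm that takes no graph as input (Algorithm 1 and Theorem 5.2). It can be run consistently on samples (Theorem 5.4).
- Without latent variables, we characterize the f-ID effects for all treatment and outcome sets, in every DAG with one selection variable (Theorem 6.3). The algorithm uses $O(|V|^4)$ tests.

**Organization.** Sections 2 and 3 give notation and known results. Section 4 introduces the new notions. Section 5 treats latent variables, and Section 6 gives the complete solution without them. All proofs are in the appendix.

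## 2 Preliminaries

Lower-case letters denote vertices and capital letters denote sets. We write $K-v$ and $K+v$ for deleting and adding one element. An observed variable $v$ takes a value $t_v\in[0,1]$, and $t_R$ is the vector of values of $R$.

**Graph Definitions.** A *structure* $G$ is a finite DAG over observed variables $V$, selection variables $S$ without children, and latent variables $U$ without parents. It is *latent-free* if $U=\emptyset$.

The set of observed parents of $v$ is $\mathrm{Pa}(v)$. The *family* of $v\in V$ is $\mathrm{Fa}(v)=\mathrm{Pa}(v)+v$. For $s\in S$ we put $\mathrm{Fa}(s)=\mathrm{Pa}(s)$. The family of a set is the union of the families of its members.

Two vertices of $V\cup S$ are joined by a bidirected edge if they share a latent parent. The *c-components* of $K\subseteq V\cup S$ are the connected components formed by the bidirected edges inside $K$.

**Models.** The latent variables are independent. Each is an infinite sequence of independent fair $\pm1$ bits, such as the binary digits of a uniform variable. A *model* $\theta$ assigns a positive *mechanism* to each vertex of $V\cup S$:

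- for $v\in V$, a conditional density $k_v(t_v\mid t_{\mathrm{Pa}(v)},u)$;
- for $s\in S$, a function $k_s(t_{\mathrm{Pa}(s)},u)$ proportional to the probability that $s=1$.

A mechanism depends on $u$ only through the latent parents of its vertex.

Fix any smoothness order $d\in\{0,1,\dots,\infty\}$. We require the derivatives in $t$ up to order $d$ to be jointly continuous in $(t,u)$. Under uniform convergence of these derivatives, the models form a completely metrizable space $\Theta(G)$. A subset is *residual* if it contains a countable intersection of dense open sets. This is the notion of genericity used for faithfulness in [BFM24].

**Sub-Population and Intervention.** A unit is observed when all selection variables equal 1. Several selection variables represent separate inclusion criteria. For $K\subseteq V\cup S$, put
$$Q[K]=\mathbb E_u\prod_{v\in K}k_v .$$
This is a positive function of $t_{\mathrm{Fa}(K)}$. The sub-population density is $p=Q[V\cup S]/Z$, where $Z$ is a constant. For disjoint $X,Y\subseteq V$, the effect in the sub-population is
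$$P^S_X(Y)=P_X(Y\mid S=1)\ \propto\ \int Q[(V\setminus X)\cup S]\,dt_{V\setminus(X\cup Y)}, \tag{1}$$
normalized in $t_Y$ for each $t_X$. As in [AMKG24], we intervene before conditioning.

## 3 c-Factors and Essential Graphs

We use two groups of known results. The first follows directly from the definition of $Q$.

**Lemma 3.1** ([TP02]).

- (Q1) If $K_1,K_2$ are disjoint and no bidirected edge joins them, then $Q[K_1\cup K_2]=Q[K_1]Q[K_2]$.
- (Q2) If $v\in K\cap V$ has no child in $K$, then $\int Q[K]\,dt_v=Q[K-v]$.

Two DAGs are *Markov equivalent* if they have the same adjacencies and v-structures. The *essential graph* of a class directs exactly the edges on which all members agree. Its undirected components are its *chain components*. An edge $a\to c$ is *covered* if $\mathrm{Pa}(c)=\mathrm{Pa}(a)+a$.

**Lemma 3.2.**

- (E1) Markov equivalent DAGs are connected by reversals of covered edges [Chi95].
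- (E2) An essential graph has no partially directed cycle. Its chain components are chordal, and the vertices of a chain component have the same parents [AMP97].
- (E3) The DAGs of the class are obtained by orienting each chain component without cycles or v-structures [AMP97]. By maximum cardinality search, the order on a component may begin with any two adjacent vertices [Lau96].
- (E4) Every d-connection in a DAG is a dependence in some strictly positive binary Bayesian network on that DAG [Mee95].

## 4 f-ID, Balancing, and $b$-Hedge

**Definition 4.1 (f-ID).** The effect $P^S_X(Y)$ is *f-ID* in $G$ if there are residual sets $\Theta^\circ(G')\subseteq\Theta(G')$, one for every structure $G'$ over $V$, with the following property. Whenever $\theta\in\Theta^\circ(G)$ and $\theta'\in\Theta^\circ(G')$ have the same density $p$, they have the same effect.

The effect is f-ID *among latent-free structures* if this holds with $G'$ restricted to latent-free structures. In both versions, $G'$ may have any number of selection variables.

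A function $f$ has *no $B$-interaction* if
$$\sum_{I\subseteq B}(-1)^{|I|}f(t^I)=0\qquad\text{for all }t,t',$$
where $t^I$ is $t$ with the coordinates in $I$ replaced by those of $t'$. A sum of functions that each omit a variable of $B$ has no $B$-interaction. For a log density and $|B|=2$, the condition is independence of the two variables given the rest.

**Definition 4.2 (Balancing).** Let $q$ be positive and continuous on $[0,1]^V$. Let $b\in B\subseteq V$, $R\subseteq V\setminus B$ and $W=V\setminus(R+b)$. A *weighting* is any family $(\mu_\omega)_{\omega\in[0,1]^W}$ of probability measures on $[0,1]^R$. It *balances $(b,B)$ in $q$* if
$$(t_b,\omega)\ \mapsto\ \log\int q(t_b,\omega,t_R)\,\mu_\omega(dt_R)$$
has no $B$-interaction. We say that $R$ balances $(b,B)$ in $q$ if such a weighting exists.

The weights may depend on every variable except $b$, and the definition refers to no graph. If $R$ balances, so does every larger subset of $V\setminus B$: put a point mass on the additional coordinates.

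The graphical obstruction to balancing resembles the Hedges of [SP06] and the s-Hedges of [AMKG24].

**Definition 4.3 ($b$-Hedge).** Let $K\subseteq V\cup S$, $b\in B\subseteq V$ and $R\subseteq(K\cap V)\setminus B$. A set $L\subseteq K$ is a *$b$-Hedge for $(B,R)$ in $K$* if

- (H1) $b\in\mathrm{Fa}(D)$ for every c-component $D$ of $L$;
- (H2) $B\subseteq\mathrm{Fa}(D)$ for some c-component $D$ of $L$;
- (H3) every vertex of $L\cap R$ has a child in $L$.

**Example 2.** In Example 1, take $K=V\cup S$, $b=z_2$ and $B=\{z_1,z_2\}$. Conditions (H1) and (H2) force $x\in L\subseteq\{x,z_2\}$. So $\{x\}$ is a $b$-Hedge for $(B,\emptyset)$, and there is none for $(B,\{x\})$.

It remains to specify the generic models. Fix $K\subseteq V\cup S$ and $b\in V$. The *slices* of $Q[K]$ are the functions $q_\beta=Q[K]|_{t_b=\beta}$ on $[0,1]^{V-b}$.

Let $L\subseteq K$ satisfy (H1). For $v\in L$, let $g_v$ be a polynomial in $t_{\mathrm{Fa}(v)-b}$, with $\int g_v\,dt_v=0$ if $v\in V-b$. The corresponding *variation* is
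$$\tilde q=\sum_J\Big(\prod_{v\in J}g_v\Big)\,Q[K\setminus J]\big|_{t_b=0}, \tag{2}$$
where $J$ ranges over all unions of c-components of $L$, including the empty one. Variations describe changes that the graph permits as $t_b$ changes.

A *polynomial relation* on a function $f$ is a polynomial equation in finitely many integrals of $f$ against finite measures.

**Definition 4.4 (Rich model).** A model is *rich* if, for all $K$ and $b$, every polynomial relation satisfied by all slices is satisfied by all variations.

Richness combines the roles of faithfulness and of the completeness conditions used with instrumental variables [And17].

**Lemma 4.5.** For every structure and every smoothness order, the rich models form a residual set.

## 5 Main Results

In this section the structure is arbitrary. In particular, selection variables may have latent parents.

**Theorem 5.1.** Consider a rich model. Let $K\subseteq V\cup S$, $b\in B\subseteq V$ and $R\subseteq(K\cap V)\setminus B$.

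1. $R$ balances $(b,B)$ in $Q[K]$ if and only if there is no $b$-Hedge for $(B,R)$ in $K$.
2. Suppose that $R\ne\emptyset$ balances $(b,B)$ in $Q[K]$ and no proper subset does. Then the balancing weighting is unique. It has a positive continuous density $w(t_R\mid\omega)$, and
$$Q[K\setminus R]=\frac1w\int Q[K]\,w\,dt_R. \tag{3}$$

The right side of (3) is computed from $Q[K]$ alone. The left side is the result of intervening on $R$. Thus the data indicate both that an intervention can be computed and how to compute it. This step can be repeated.

**Algorithm 1.** Computing causal effects from $p$

1. Set $T\leftarrow\emptyset$ and $q\leftarrow p$.
2. While there are $b\in B\subseteq V$ such that $V\setminus(B\cup T)$ balances $(b,B)$ in $q$ and $\emptyset$ does not:
   - choose such a pair and a minimal balancing set $R\subseteq V\setminus(B\cup T)$;
   - let $w$ be the density of its weighting;
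   - set $q\leftarrow w^{-1}\int qw\,dt_R$ and $T\leftarrow T\cup R$;
   - output $(T,q)$.

Call $X$ *balanceable* in $G$ if it is a disjoint union of nonempty sets $R_1,\dots,R_j$ with the following property. For each $i$ there are $b_i\in B_i$ such that $R_i$ is minimal among the sets $R$ for which $(B_i,R)$ has no $b_i$-Hedge in $(V\cup S)\setminus(R_1\cup\dots\cup R_{i-1})$.

**Theorem 5.2.** For every rich model of every structure $G$, the sets output by the possible runs of Algorithm 1 are exactly the balanceable sets. Each output satisfies
$$q=Q[(V\setminus T)\cup S]/Z .$$
Hence, if $X$ is balanceable in $G$, then $P^S_X(Y)$ is f-ID in $G$ for every $Y\subseteq V\setminus X$.

With some knowledge of the selection rule, the algorithm also recovers the population.

**Corollary 5.3.** Let $(T,q)$ be an output for a rich model. If all parents of the selection variables are observed and lie in $T$, the population density is proportional to $p\big/\!\int q\,dt_{V\setminus T}$.

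**Example 3.** By Example 2, the effect of $x$ on $y$ in Example 1 is f-ID. A second step is available, with $b=z_1$, $B=\{z_1,x\}$ and $R=\{y\}$. So an analyst who knows only that registry entry depends on dose and outcome recovers the whole population distribution.

**Example 4.** Consider
$$z\to x\to m\to y,\qquad z\to m,\qquad x\leftrightarrow y,\qquad x\to s\leftarrow m .$$
The treatment is confounded with the outcome and affects selection. The effect is not s-ID, and the graph implies no conditional independence at all.

Take $b=y$ and $B=\{z,y\}$. The only set satisfying (H1) and (H2) is $\{x,y\}$, and $x$ has no child in it. Hence $\{x\}$ is balanceable and $P^S_x(y)$ is f-ID.

**Theorem 5.4.** Suppose that the model is rich. Suppose also that a constant $\Lambda$ is known such that $|S|\le\Lambda$ and every $\log k_v$ is bounded by $\Lambda$ in absolute value and is $\Lambda$-Lipschitz in $t$. Fix a rule for the choices in Algorithm 1.

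Then there is an estimator, based on $n$ independent samples from $p$, that almost surely follows the true run for all large $n$, and whose functions $q$ converge uniformly to the true ones.

**Remark 5.5.** Some models must be excluded, since the effects in Examples 1 and 4 are not s-ID. With latent variables, Theorem 5.2 gives a sufficient condition for f-ID. We do not claim that it is necessary.

## 6 A Complete Solution without Latent Variables

Let $G$ be latent-free with one selection variable $s$, as in [AMK24], and put $A=\mathrm{Pa}(s)$. The case $A=\emptyset$ is that of no selection. The analyst knows only that there are no latent variables, and does not know the number of selection variables.

**Definition 6.1.** In topological order, call $v\in V$ *free* if $\mathrm{Pa}(v)\subseteq A$, or if $\mathrm{Pa}(v)\subseteq\mathrm{Fa}(a)$ for a free parent $a$ of $v$. The other vertices are *anchored*, and they form the set $N$.

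Let $\Delta$ consist of all subsets of $A$ and all subsets of families of free vertices. Let $G^\circ$ be the DAG on $V$ that retains only the edges into $N$, and let $\mathcal E$ be its essential graph.

The mechanism of a free vertex can be traded against selection. The anchored mechanisms can be recovered jointly.

**Lemma 6.2.** For a rich model of $G$, every run of Algorithm 1 ends with $T=N$. This remains true if only sets with $|B|\le3$ are tried.

Fix disjoint $X,Y\subseteq V$. A path in $\mathcal E$ is *possibly directed* if none of its edges points backwards. Paths of length zero are allowed.

- A vertex is *kept* if it has a possibly directed path, avoiding $X$, to a vertex of $Y$ or to a vertex $a$ with $\{a\}\in\Delta$.
- Join two kept vertices if they are adjacent in $\mathcal E$ or form a pair in $\Delta$. The *relevant set* $M$ is the union of the resulting connected components that meet $Y$.
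- A vertex $z$ is an *uncertain parent* of $x\in X$ in either of two cases:
  - (U1) $x$ and $z$ are joined by an undirected edge of $\mathcal E$;
  - (U2) $x$ is free, $\{x,z\}\in\Delta$, and $\mathcal E$ has no directed path from $x$ to $z$.

**Algorithm 2.** Computing $P^S_X(Y)$ from $p$ without latent variables

1. Run Algorithm 1 to the end, with $|B|\le3$. Set $N\leftarrow T$, $\rho\leftarrow q$ and $\pi\leftarrow p/q$.
2. For $|B|\in\{1,2\}$, put $B$ in $\Delta$ if $\log\rho$ has a $B$-interaction.
3. For $|B|\in\{2,3\}$, choose $b\in B$ and mark $B$ if $N\setminus B$ does not balance $(b,B)$ in $\pi$.
4. Take the marked pairs as adjacencies and the marked unshielded triples as v-structures. Compute $\mathcal E$ and $M$.
5. If $M$ contains an uncertain parent of a vertex of $X$, return FAIL. Otherwise return
$$P^S_X(Y)\ \propto\ \int\rho(t_X,t_M,0)\prod_\tau\pi(t_\tau\mid t_{\mathrm{Pa}(\tau)})\,dt_{M\setminus Y}. \tag{4}$$

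In (4), $\tau$ ranges over the chain components contained in $M\cap N$, and $\mathrm{Pa}(\tau)$ is its parent set in $\mathcal E$. The function $\pi$ is a probability density on $[0,1]^V$, so its conditionals are defined. The remaining arguments of $\rho$ are set to 0.

**Theorem 6.3.** The effect $P^S_X(Y)$ is f-ID in $G$ among latent-free structures if and only if $M$ contains no uncertain parent of a vertex of $X$.

For every rich model of $G$, Algorithm 2 decides this condition with $O(|V|^4)$ balancing tests, and it returns the effect whenever the condition holds.

Case (U1) parallels the criterion for unbiased data in [Per20]. Case (U2) arises from unknown selection.

**Example 5.** Consider
$$z_1\to c\leftarrow z_2,\qquad c\to x\to y\to s,\qquad z_1\to y .$$
Only $z_1$ and $z_2$ are free, and $\mathcal E$ is fully directed. Thus every edge between observed variables is oriented, although all of them are ancestors of $s$. The effect of $x$ on $y$ is f-ID among latent-free structures, and it is not s-ID.

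Now add the edge $c\to s$. Then $x$ is free and $c$ is a relevant uncertain parent of $x$, so the effect is no longer f-ID.

## 7 Conclusion

For generic continuous mechanisms, a sub-population distribution can determine causal effects with no knowledge of the graph or of the selection rule. The reason is that a minimal reweighting that removes an interaction must be an intervention. This gives a sound algorithm with latent variables and a complete one without them.

We leave open completeness with latent variables, or with several selection variables in the true structure. We also leave open rates of estimation, since finding the weights is an inverse problem.

# Appendix

Appendix A proves that rich models are generic and derives the consequence of richness that we need. Appendix B proves the results of Section 5, and Appendix C those of Section 6. A function is *centered in $v$* if its integral over $t_v$ vanishes.

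## A Technical Preliminaries

### Proof of Lemma 4.5

For a continuous $f$ on $[0,1]^{V-b}$, let
$$\Phi_m(f)=(1,f,f^{\otimes2},\dots,f^{\otimes m}),$$
with the supremum norm. A polynomial relation of degree at most $m$ says that some continuous linear functional vanishes at $\Phi_m(f)$. So a model is rich if, for all $K,b,m$ and all variations $\tilde q$,
$$\Phi_m(\tilde q)\in\overline{\operatorname{span}}\{\Phi_m(q_\beta):\beta\in[0,1]\}. \tag{5}$$

By continuity it suffices to consider polynomials $g_v$ with rational coefficients. This leaves countably many choices of $(K,b,m,L,g)$. Fix one. For each $\varepsilon>0$, the models in which $\Phi_m(\tilde q)$ is at distance less than $\varepsilon$ from the span form an open set. It therefore suffices to show that the models satisfying (5) are dense.

We make three arbitrarily small changes to a given model. Small changes preserve positivity.

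*Step 1: polynomial mechanisms.* Approximate each mechanism by one that depends on finitely many latent bits and is polynomial in $t$. For $v\in V$, restore normalization by adding $1-\int k_v\,dt_v$. Call the resulting mechanisms $k^0_v$ and their c-factors $Q^0$.

*Step 2: unused latent bits.* This step adapts the parity constructions of [SP06] and the perturbations of [Eva18].

In each c-component $D$ of $L$, choose a bidirected spanning tree and a root whose family contains $b$. Take $b$ as the root if $b\in D$. Give each tree edge its own unused bit of a latent parent shared by its endpoints. Let $\chi_v$ be the product of the bits on the tree edges at $v$. For $J\subseteq L$,
$$\mathbb E\prod_{v\in J}\chi_v=\begin{cases}1&\text{if $J$ is a union of c-components of $L$,}\\0&\text{otherwise.}\end{cases} \tag{6}$$

For each non-root $v\in L$, replace $k_v^0$ by $k_v^0+\eta g_v\chi_v$, with $\eta>0$ small. Normalization is preserved. No root has been changed, so by (6) all c-factors still equal those of $Q^0$.

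*Step 3: spanning slices.* Consider tuples $\xi=(\xi_v)$ indexed by the $v\in K$ with $b\in\mathrm{Fa}(v)$. Here $\xi_v$ is a polynomial of bounded degree in $t_{\mathrm{Fa}(v)-b}$, whose coefficients depend on a fixed finite set of bits of the latent parents of $v$. We require $\int\xi_v\,dt_v=1$ if $v\in V-b$, and we do not require positivity.

These tuples form a finite-dimensional affine space $\mathcal A$. Choose the degree and the sets of bits large enough to accommodate all functions introduced so far. Let $F(\xi)$ be the expression $Q[K]$ with $\xi_v$ in place of the corresponding $k_v$. The map $F$ is polynomial. We have $q_\beta=F(\xi^\beta)$, where $\xi^\beta$ is the tuple of current mechanisms at $t_b=\beta$.

Obtain $\xi^*$ from $\xi^0$ by adding $\eta^{1-|D|}g_v\chi_v$ at the root $v$ of each $D$. Expanding the product and using (6) gives $F(\xi^*)=\tilde q$.

Let $j$ be the dimension of the span of $\Phi_m(F(\mathcal A))$. Since $\Phi_m\circ F$ is polynomial, no proper subspace of this span contains the image of a nonempty open subset of $\mathcal A$. Fix distinct $\beta_1,\dots,\beta_j\in(0,1]$. We can successively choose $\zeta^i\in\mathcal A$, arbitrarily close to $\xi^{\beta_i}$, so that the vectors $\Phi_m(F(\zeta^i))$ form a basis.

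Choose polynomials $\ell_i$ with $\ell_i(\beta_{i'})=\delta_{ii'}$, $\ell_i(0)=0$ and $\int\ell_i=0$. Add
$$\sum_i\ell_i(t_b)\,(\zeta^i_v-\xi^{\beta_i}_v)$$
to each mechanism in the tuple. This preserves normalization, including that of $k_b$. It changes nothing at $t_b=0$, so $\tilde q$ is unchanged.

The new slice at $\beta_i$ is $F(\zeta^i)$. Hence $\Phi_m(\tilde q)=\Phi_m(F(\xi^*))$ lies in the span in (5). ∎

**Lemma A.1.** In a rich model, let $\mu$ be a weighting of $R\subseteq(K\cap V)\setminus B$ that balances $(b,B)$ in $Q[K]$. Let $L\subseteq K$ satisfy (H1) and (H2). Let $H$ be the set of vertices of $L\cap R$ with no child in $L$.

If $f(t_{L\cap R})$ is continuous and centered in every vertex of $H$, then for every $\omega$,
$$\int f\;Q[K\setminus L]\big|_{t_b=0,\,t_W=\omega}\,d\mu_\omega=0. \tag{7}$$

*Proof.* By polynomial approximation and linearity, we may assume that $f=\prod_{r\in L\cap R}f_r(t_r)$, where each $f_r$ is a polynomial and $f_r$ is centered for $r\in H$.

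The centered polynomials $t-\frac12$ and $t^2-\frac13$ are coprime. So every polynomial is a sum of two multiples of centered polynomials. We may therefore assume that $f_r=\gamma_r\varphi_r$ for all $r$, with $\gamma_r$ centered and with $\varphi_r=1$ for $r\in H$.

Fix $\omega$, and choose $\omega'_v\neq\omega_v$ for each $v\in B-b$. For $I\subseteq B-b$, define
$$\lambda_I(h)=\int h(\omega^I,t_R)\,\mu_{\omega^I}(dt_R).$$
Since $\mu$ balances, there is a constant $\kappa>0$ such that every slice $h$ satisfies
$$\prod_{|I|\text{ even}}\lambda_I(h)=\kappa\prod_{|I|\text{ odd}}\lambda_I(h). \tag{8}$$
By richness, every variation satisfies (8) too.

Let $D^*$ be a c-component of $L$ with $B\subseteq\mathrm{Fa}(D^*)$. We construct a variation. Start with the following polynomials.

- For $v\in L\cap R$, take $g_v=\gamma_v$.
- For $v\in L\cap W$, take a centered polynomial in $t_v$ that is 1 at $\omega_v$ and, if $v\in B$, is 0 at $\omega_v'$.
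- For the remaining $v\in L$, take $g_v=1$.

Then make the following multiplications, none of which affects the required centering.

- For $r\in(L\cap R)\setminus H$, choose a child $c\in L$ and multiply $g_c$ by $\varphi_r(t_r)$.
- For $v\in B\setminus(D^*+b)$, choose a child $c\in D^*$. Multiply $g_c$ by the affine function of $t_v$ that is 1 at $\omega_v$ and 0 at $\omega_v'$.
- In each c-component $D$, multiply one $g_v$ by a real parameter $\varepsilon_D$.

Let $\tilde q_\varepsilon$ be the resulting variation. The product $\prod_{v\in D^*}g_v$ vanishes at $\omega^I$ for every $I\neq\emptyset$. For these $I$, therefore, $\lambda_I(\tilde q_\varepsilon)$ does not depend on $\varepsilon_{D^*}$.

For small $\varepsilon$, all factors in (8) are positive. So $\lambda_\emptyset(\tilde q_\varepsilon)$ does not depend on $\varepsilon_{D^*}$ either. It is a polynomial in $\varepsilon$, and its coefficient of $\prod_D\varepsilon_D$ must vanish. By (2), that coefficient is the integral in (7). ∎

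## B Proofs of Main Results

### Proof of Theorem 5.1, part 1

Suppose that a $b$-Hedge $L$ and a balancing weighting both exist. By (H3), Lemma A.1 applies with $H=\emptyset$ and $f=1$. It says that a positive function integrates to zero against a probability measure, which is impossible.

Suppose that there is no $b$-Hedge. Starting from $K$, apply the following operations as long as possible:

- *drop* a c-component of the current set whose family does not contain $b$;
- *sum out* a vertex of $R$ that belongs to the current set and has no child in it.

The final set $K^*$ satisfies (H1) and (H3), so it violates (H2).

Let $R'$ be the set of vertices summed out. Let $C$ be the product of $Q[D]$ over the dropped components $D$. It does not depend on $t_b$. A vertex that has been summed out belongs to the family of no component dropped later. Applying (Q1) and (Q2) in the order of the operations therefore gives
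$$\int\frac{Q[K]}{C}\,dt_{R'}=Q[K^*].$$

Let $\mu_\omega$ set $t_{R\setminus R'}=0$ and have density proportional to $1/C$ in $t_{R'}$. The logarithm in Definition 4.2 is then a function of $\omega$ plus the sum of $\log Q[D]$ over the c-components $D$ of $K^*$, evaluated at $t_{R\setminus R'}=0$. Each term omits a variable of $B$, so $\mu$ balances. ∎

### Proof of Theorem 5.1, part 2

We show that the functions in (7) span a hyperplane of $C([0,1]^R)$. This determines each $\mu_\omega$.

For $J\subseteq R$, let $L_J$ be the union of the c-components of $K\setminus J$ whose families contain $b$. These sets decrease as $J$ grows. Put
$$C_J=Q[K\setminus(J\cup L_J)].$$
This function does not depend on $t_b$, and $Q[K\setminus J]=C_J\,Q[L_J]$.

Call $\emptyset$ *feasible*. If $J$ is feasible and $h\in R\setminus J$ has no child in $L_J$, call $J+h$ feasible.

*Step 1: if $J\neq R$ is feasible, then $R\setminus J\subseteq L_J$, and $L_J$ satisfies (H1) and (H2). Moreover, $R$ is feasible.*

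Let $r\in R$. By minimality and part 1, there is a $b$-Hedge $H_r$ for $(B,R-r)$. It contains $r$, since otherwise it would be a $b$-Hedge for $(B,R)$.

We claim that $H_r\subseteq L_J$ for every feasible $J$ not containing $r$. By (H1), it suffices to show that $H_r\cap J=\emptyset$. This follows by induction on $J$: a vertex $h\in R-r$ with no child in $L_J\supseteq H_r$ cannot lie in $H_r$, by (H3).

The claim gives the first assertion. As $L_J$ is not a $b$-Hedge for $(B,R)$, it violates (H3). So every feasible $J\ne R$ can be extended, and $R$ is feasible.

*Step 2: integration operators.* Define
$$\Pi_J\phi=\int\frac{\phi}{C_J}\,dt_J .$$
Let $J$ be feasible and let $h\in R\setminus J$ have no child in $L_J$. Put $D=L_J\setminus(L_{J+h}+h)$. By (Q1), $C_{J+h}=C_J\,Q[D]$. No vertex of $J+h$ lies in $\mathrm{Fa}(D)$, so
$$\Pi_{J+h}\phi=\frac1{Q[D]}\int\Pi_J\phi\,dt_h. \tag{9}$$
By induction, using (Q1) and (Q2),
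$$\Pi_JQ[K]=Q[L_J]\qquad\text{for feasible }J. \tag{10}$$

Now fix $t_b=0$ and $t_W=\omega$. Let $J$ be feasible. Call a continuous function $f(t_{R\setminus J})$ *admissible for $J$* if it is centered in every vertex of $R\setminus J$ with no child in $L_J$. For such an $f$ and any feasible $J'$, we claim that
$$\Pi_{J'}\big(f\,Q[K\setminus L_J]\big)=\begin{cases}f\,Q[L_{J'}\setminus L_J]&\text{if }J'\subseteq J,\\0&\text{otherwise.}\end{cases} \tag{11}$$

The first case holds for $J'=\emptyset$ by (Q1). Consider a feasible step from $J'$ to $J'+h\subseteq J$. The function $f$ does not involve $t_h$. By (Q2) and (Q1),
$$\int Q[L_{J'}\setminus L_J]\,dt_h=Q[L_{J'}\setminus(L_{J'+h}+h)]\;Q[L_{J'+h}\setminus L_J].$$
Equation (9) completes the induction.

For the second case, build $J'$ by feasible steps. Let $h$ be the first vertex added that is outside $J$, and let $J''\subseteq J$ be the set built before it. The vertex $h$ lies in $L_J$ by Step 1, and it has no child in $L_{J''}\supseteq L_J$. Thus $f$ is centered in $h$, while $Q[L_{J''}\setminus L_J]$ does not depend on $t_h$. By (9), the result is zero from this step onward.

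*Step 3: every continuous $\phi(t_R)$ has an expansion*
$$\phi=\sum_{J\text{ feasible}}f_J\,Q[K\setminus L_J], \tag{12}$$
*where $f_J$ is admissible for $J$ and $f_R$ is the constant $\Pi_R\phi$.*

Process the feasible sets in order of decreasing size, keeping a remainder $\psi$ that initially equals $\phi$. We maintain $\Pi_{J'}\psi=0$ for every processed $J'$.

At $J$, put $f_J=\Pi_J\psi$. This is admissible by (9), because all larger feasible sets have been processed. Subtract $f_JQ[K\setminus L_J]$ from $\psi$. By (11), this makes $\Pi_J\psi$ zero and preserves the earlier zeros.

At the end, $\Pi_\emptyset\psi=\psi/C_\emptyset=0$. This proves (12).

*Step 4: conclusion.* Let $\mu$ be any balancing weighting. By Step 1 and Lemma A.1, $\mu_\omega$ annihilates every term of (12) with $J\neq R$. Hence
$$\int\phi\,d\mu_\omega=c(\omega)\int\frac{\phi}{C_R}\,dt_R$$
for all continuous $\phi$, where $c(\omega)$ does not depend on $\phi$. So $\mu_\omega$ has density $w=c(\omega)/C_R$, and normalization determines $c(\omega)$. Finally, (10) gives
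$$\frac1w\int Q[K]\,w\,dt_R=C_R\,Q[L_R]=Q[K\setminus R].\qquad∎$$

### Proofs of Theorem 5.2 and Corollary 5.3

Initially $q=Q[V\cup S]/Z$. Multiplying a function by a constant does not change its balancing weightings.

Suppose that $q=Q[K]/Z$ with $K=(V\setminus T)\cup S$. By part 1 of Theorem 5.1, the available steps are exactly the nonempty minimal sets without a $b$-Hedge in $K$. By part 2, such a step replaces $q$ by $Q[K\setminus R]/Z$. Induction proves the first two assertions.

For f-ID, take $\Theta^\circ(G')$ to be the set of rich models, which is residual by Lemma 4.5. The possible runs depend only on $p$. A run that outputs $(X,q)$ therefore gives the effect, through (1), in every rich model with density $p$.

Under the hypothesis of the corollary, $q=Q[V\setminus T]\prod_sk_s/Z$, and the product depends only on $t_T$. Thus $\int q\,dt_{V\setminus T}=\prod_sk_s/Z$. Dividing $p$ by this gives $Q[V]$. ∎

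### Proof of Theorem 5.4

The assumed bounds pass to every $\log Q[K]$. They therefore give bounds and Lipschitz constants for $\log p$ and for the logarithm of each weight $w=c/C_R$. By the Arzelà–Ascoli theorem, $p$ and all these weights lie in a known compact set $\mathcal W$ of positive continuous functions.

Let $\hat p_n$ be the histogram estimator with cells of side about $n^{-1/(4|V|)}$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely $\|\hat p_n-p\|_\infty\le\varepsilon_n:=1/\log n$ for all large $n$.

Suppose that the first $i$ steps of the run have been chosen correctly, and that the algorithm next asks whether $R$ balances $(b,B)$. Let $\mathcal P$ be the set of densities $p'\in\mathcal W$ for which there are $w_1,\dots,w_i\in\mathcal W$ such that

- starting from $p'$, these are balancing densities for the first $i$ steps;
- $R$ balances $(b,B)$ in the resulting function.

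The set $\mathcal P$ is closed. Indeed, $\mathcal W$ is compact, the set of weightings is compact in the product of the weak topologies, and the balancing equations pass to limits.

By the uniqueness in Theorem 5.1, $p\in\mathcal P$ exactly when the true answer is yes. Answer yes when $\hat p_n$ is within $\varepsilon_n$ of $\mathcal P$. This is correct for all large $n$, and there are only finitely many questions.

Finally, choose $p'\in\mathcal W$ within $\varepsilon_n$ of $\hat p_n$, together with balancing densities in $\mathcal W$ for all steps. By uniqueness, every limit point of these choices consists of $p$ and the true weights. Compactness gives uniform convergence of the weights, and hence of the functions $q$. ∎

## C Proofs for Latent-Free Structures

We begin with two observations.

First, in a latent-free structure all c-components are singletons. Given $K$ and $b\in B$, put $E=\{v\in K:b\in\mathrm{Fa}(v)\}$. Call $v\in K$ a *starting vertex* if $B\subseteq\mathrm{Fa}(v)$. Let $R_0$ be the set of vertices reachable from starting vertices by directed paths inside $E$, including paths of length zero. Then
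$$(B,R)\text{ has no $b$-Hedge in }K\iff R_0\subseteq R. \tag{13}$$
Indeed, such a path, stopped at its first vertex outside $R$, is a $b$-Hedge. Conversely, inside a $b$-Hedge one can follow children from a starting vertex until leaving $R$.

Second, for the structure $G$ of Section 6,
$$B\in\Delta\iff B\subseteq A,\ \text{ or }B\subseteq\mathrm{Fa}(a)\text{ for a free }a\in B. \tag{14}$$
To see this, suppose that $B\in\Delta$ and $B\not\subseteq A$. Take the earliest free $a$ with $B\subseteq\mathrm{Fa}(a)$. If $a\notin B$, then $B\subseteq\mathrm{Pa}(a)$. This set lies in $A$ or in an earlier free family, a contradiction.

In particular, $v$ is free if and only if $\mathrm{Pa}(v)\in\Delta$.

### Proof of Lemma 6.2

Let $T\subseteq N$ and $K=(V\setminus T)+s$. By (13) and Theorem 5.1, a pair $(b,B)$ yields a step exactly when $R_0$ is nonempty and avoids $B+s$. The step then uses $R=R_0$.

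*Every step stays inside $N$.* If $B\in\Delta$, then (14) gives a starting vertex in $B+s$. Hence $B\notin\Delta$. Each starting vertex has all of $B$ among its parents, so it is anchored.

Now let $r\to c$ be an edge inside $R_0$ with $r$ anchored. Then $b\to r$ and $\{b,r\}\subseteq\mathrm{Pa}(c)$. If $c$ were free, (14) would give one of three cases:

- $\{b,r\}\subseteq A$, which puts $s$ in $R_0$;
- $r$ is free;
- $r\to b$, which creates a cycle.

All three are impossible, so $R_0\subseteq N$.

*A step exists if $T\neq N$.* Let $v$ be the earliest vertex of $N\setminus T$. Choose a minimal $B\subseteq\mathrm{Pa}(v)$ with $B\notin\Delta$, and choose $b\in B\setminus A$. Then $v\in R_0$ and $s\notin E$.

Every vertex of $B\cap K$ precedes $v$ and is therefore free. Since $B\notin\Delta$, none of them is a starting vertex. So every starting vertex is a child of all of $B$, and acyclicity gives $R_0\cap B=\emptyset$.

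It remains to show that $|B|\le3$. Otherwise, let $c$ be the last vertex of $B$, and take distinct $a,a'\in B\setminus\{b,c\}$. The sets $B-a$ and $B-a'$ belong to $\Delta$ and are not contained in $A$. By (14), $c$ is free and both sets lie in $\mathrm{Fa}(c)$. Then $B\in\Delta$, a contradiction. ∎

### Proof of Theorem 6.3: sufficiency and the algorithm

Let $\theta$ be a rich model of $G$. Let $\theta'$ be a rich model, with the same density $p$, of any latent-free structure $G'$. The choice $\theta'=\theta$ is included. Primes refer to $G'$ and $\theta'$.

By Lemma 6.2 and Theorem 5.2,
$$\rho=Q'[(V\setminus N)\cup S']/Z',\qquad\pi=Q'[N]=\prod_{v\in N}k'_v .$$

Apply Theorem 5.1 to $\rho$ with $R=\emptyset$. The function $\log\rho$ has a $B$-interaction exactly when $B$ lies in the family of a vertex of $(V\setminus N)\cup S'$. For $G'=G$, this justifies line 2. For general $G'$, it then shows that $\mathrm{Fa}'(v)\in\Delta$ for all $v\in V\setminus N$.

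Next apply Theorem 5.1 and (13) to $\pi$. The set $N\setminus B$ fails to balance exactly when $B\subseteq\mathrm{Fa}'(a)$ for some $a\in B\cap N$. Hence lines 3 and 4 find the adjacencies and v-structures of the DAG formed by the edges of $G'$ into $N$. This DAG is therefore Markov equivalent to $G^\circ$, and line 4 computes $\mathcal E$.

Assume that $M$ contains no uncertain parent. By (1), the effect in $\theta'$ is obtained by integrating
$$\rho\ \prod_{v\in N\setminus X}k'_v\ \Big/\prod_{x\in X\setminus N}k'_x . \tag{15}$$

A vertex outside $X$ that is not kept is anchored, belongs to no set of $\Delta$, and has no kept child. Integrating these vertices in reverse topological order removes their mechanisms and changes nothing else.

Write $\rho$ as a product of functions of sets in $\Delta$. Apart from $t_X$, each remaining factor of (15) has its arguments in one connected component of the kept vertices. The factors belonging to components outside $M$ cancel in the normalization.

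For $x\in X\setminus N$, every parent in $G'$ outside $X$ satisfies (U2). So $k'_x$ is among the factors that cancel.

By (U1), no undirected edge joins $M$ to $X$. Thus $M\cap N$ is a union of whole chain components $\tau$, and
$$\prod_{v\in\tau}k'_v=\pi(t_\tau\mid t_{\mathrm{Pa}(\tau)}).$$
This proves (4) for $\theta'$. The right side of (4) depends only on $p$, so the effect is f-ID among latent-free structures.

Algorithm 1 takes at most $|V|$ steps. Each needs $O(|V|^3)$ tests to find $(b,B)$, and $O(|V|)$ more to reach a minimal set by deleting vertices. Lines 2 and 3 need $O(|V|^3)$ tests. ∎

### Proof of Theorem 6.3: necessity

Suppose that $z\in M$ is an uncertain parent of $x\in X$. We construct two generic explanations of the same data with different effects.

*Step 1: free vertices are roots throughout the class of $G^\circ$.*

In $G^\circ$, the free vertices are roots and each anchored vertex has its parent set outside $\Delta$. No edge out of a free vertex $a$ can then be covered, because $\{a\}\in\Delta$.

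Reversing a covered edge $a\to c$ between anchored vertices gives two parent sets that contain the old $\mathrm{Pa}(a)$. Both are still outside $\Delta$. The claim follows from (E1).

*Step 2: alternative structures.*

For a DAG $D$ in this class, form $\Gamma(D)$ by adding a selection variable with parent set $A$, and one with parent set $\mathrm{Fa}_G(a)$ for each free $a$. We claim that there is a continuous open map
$$\Theta(\Gamma(D))\to\Theta(G)$$
that preserves $p$.

By Bayes' rule, reversing a covered edge gives a homeomorphism of model spaces that preserves $p$. So we may assume that $D=G^\circ$.

Process the free vertices $a$ in reverse topological order of $G$. Let $k_a$ be the root density of $a$, and let $h_a$ be the current selection mechanism on $\mathrm{Fa}_G(a)$. Write
$$k_ah_a=\hat k_a\,n_a,\qquad n_a=\int k_ah_a\,dt_a .$$
Use $\hat k_a$ as the mechanism of $a$ in $G$. Multiply $n_a$ into a selection mechanism $h$ whose arguments include $\mathrm{Pa}_G(a)$. By Definition 6.1, we can use the one on $A$ or that of a free parent, which has not yet been processed.

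The map $(k_a,h_a,h)\mapsto(k_a,n_a,\hat k_a,hn_a)$ is a homeomorphism onto the corresponding product space. Forgetting $k_a$ and $n_a$ is an open map. This proves the claim.

*Step 3: choosing $D$.*

Call the undirected components of $\mathcal E$ with $X$ deleted its *pieces*. Call a kept vertex $a$ an *exit* if $a\in Y$, or $\{a\}\in\Delta$, or $a$ has a directed edge of $\mathcal E$ into a kept vertex. Every piece of kept vertices contains an exit.

For any $D$ in the class, delete $X$ from $\Gamma(D)$. Let $\mathcal H$ be the subgraph induced by the ancestors of $Y$ and of the selection variables. We have the following facts.

- By (E2), a parent of one vertex in a piece is a parent of all its vertices. By induction from the last piece backwards, every exit lies in $\mathcal H$.
- A shortest path inside a piece between two exits is chordless. By (E3) it has no collider in $D$, so it lies in $\mathcal H$.
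- Two vertices forming a pair in $\Delta$ have a common selection child.

Consequently, every exit in $M$ is connected to $Y$ in $\mathcal H$.

In case (U2), $z$ is an exit, and we take any $D$.

In case (U1), take a shortest undirected path from $x$ through the piece of $z$ to an exit. Rename its second vertex $z$. By (E3), choose $D$ so that the order on this chain component begins with $x,z$. Then $x\to z$ is covered. The path is chordless, so it is directed away from $x$.

In both cases, $z$ lies in $\mathcal H$ and is connected to $Y$ there. Give $z$ a new parent $e$. By the moralization criterion [Lau96], $e$ is d-connected to $Y$ given the selection variables, in $\Gamma(D)$ with $X$ deleted. In particular, $z\in Y$ or $z$ is d-connected to $Y$.

We will use (E4) to realize these dependences. Relabel the values of the selection variables so that the dependence occurs when all equal 1. Represent the two values of an observed binary variable by the two halves of $[0,1]$. Then approximate the resulting step functions, boundedly and almost everywhere, by smooth positive mechanisms. The dependence persists by dominated convergence.

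*Step 4: two different effects.*

In case (U1), let $D'$ be $D$ with $x\to z$ reversed. Put $\Gamma_1=\Gamma(D)$, $\Gamma_2=\Gamma(D')$ and $\Omega=\Theta(\Gamma_1)$. Bayes' rule identifies $\Omega$ with $\Theta(\Gamma_2)$.

By Step 3, there are mechanisms that ignore $t_X$, with two choices $k^0,k^1$ at $z$ that give different selected laws of $Y$. Give the vertices of $X$ uniform mechanisms, and put
$$k_z=(1-t_x)k^0+t_xk^1 .$$
In $\Gamma_1$ the effect depends on $t_x$. In $\Gamma_2$ the mechanism of $z$ is $(k^0+k^1)/2$, and the effect does not depend on $t_x$.

In case (U2), put $\Gamma_1=\Gamma(D)$, and obtain $\Gamma_2$ by adding $z\to x$. This creates no cycle. Indeed, a directed path of $D$ from the free vertex $x$ starts with a directed edge of $\mathcal E$, by Step 1. By (E2), it can be shortened to a directed path of $\mathcal E$.

Let $\Omega$ consist of the pairs of a model of $\Gamma_1$ and a mechanism $\kappa(t_x\mid t_z)$. Map a pair to $\Theta(\Gamma_1)$ by forgetting $\kappa$. Map it to $\Theta(\Gamma_2)$ by replacing $k_x$ with $\kappa$, and multiplying a selection mechanism that involves $x$ and $z$ by $k_x/\kappa$. As in Step 2, both maps are continuous and open, and they give the same $p$.

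After intervention on $X$, the two selected laws differ by a weight proportional to $1/\kappa(t_x\mid t_z)$. By Step 3, we can choose mechanisms that ignore $t_X$, and a smooth positive $h(t_z)$, such that reweighting by $h$ changes the law of $Y$. For small $c>0$, take
$$\kappa(t_x\mid t_z)=1+(1-2t_x)\big(c/h(t_z)-1\big).$$
This is a positive conditional density with $\kappa(0\mid t_z)=c/h(t_z)$. So the two effects differ at $t_x=0$.

*Step 5: genericity.*

In either case, $\Omega$ is completely metrizable. It has continuous open maps to $\Theta(\Gamma_1)$, $\Theta(\Gamma_2)$ and $\Theta(G)$, all giving the same $p$. By Step 4 and continuity, the effects in $\Gamma_1$ and $\Gamma_2$ differ on a nonempty open subset of $\Omega$.

The preimage of a residual set under a continuous open map is residual. For any residual sets in Definition 4.1, Baire's theorem therefore gives a point of this open subset whose three images lie in those sets. At least one of the two alternative effects differs from the effect in $G$. Hence $P^S_X(Y)$ is not f-ID among latent-free structures. ∎
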